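\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathsf m}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\av}{r^{-3}\!\int}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Optimal flows on the shear--thickening threshold]{Optimal flows of a shear--thickening fluid lie on the threshold for an open set of desired states}
\author{Claude}
\date{Autonomous unpublished manuscript}

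\begin{abstract}
This paper studies the active set in the optimal control of a nonsmooth three-dimensional shear-thickening fluid, that is, the set where the shear rate equals the thickening threshold. We first observe that it is a null set for a generic control. We then prove that optimal controls behave differently. For every bounded Lipschitz domain and all positive values of the parameters, there is a nonempty $L^2$-open set of desired states for which every global minimizer has an active set of positive measure and is a point of nondifferentiability of the reduced cost. If the control cost is small, the active set can fill an arbitrarily large part of the domain. The proof combines localized Beltrami flows, a subelliptic estimate for the Lagrange multiplier and an induction over scales.
\end{abstract}

\maketitle

\section{Introduction}
When the nonlinearity of a state equation has a kink, the solution operator is in general only directionally differentiable. Strong stationarity systems account for this through a sign condition on the \emph{active set}, where the state lies on the kink \cite{MS,CCMW,CNR}. On the other hand, a Lipschitz solution operator is G\^ateaux differentiable at a dense set of controls \cite{Mignot}. It is therefore natural to ask whether the nonsmooth part of such a system matters only for exceptional data. \emph{Can the active set of an optimal solution always be removed by a small change of the desired state?}

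For the standard elliptic models the kink plays little role at a minimizer. For the equation $-\Delta y+\max(0,y)=u$ of \cite{CCMW}, with a tracking functional and no constraints, the control vanishes a.e.\ on $\{y=0\}$. So does the adjoint state, and the sign condition is void. For the quasilinear equations of \cite{CNR} with piecewise differentiable coefficients, C-stationarity and strong stationarity coincide.

In this article we show that the answer is negative for the shear-thickening problem of De los Reyes and Quiloango \cite{DQ} in three dimensions. We construct a closed ball $Q$ and a smooth desired state $\bar z$ such that, for \emph{every} $z_d$ close to $\bar z$ in $L^2$, the active set $\A$ of \emph{every} global minimizer satisfies
\[
|Q\setminus\A|\le 27\,\norm{z_d-\bar z}_{L^2}^2 ,
\]
and the reduced cost is not G\^ateaux differentiable at that minimizer (Theorem~\ref{th:main}). No restriction on the parameters is needed. If the control cost is small enough, $Q$ can be any prescribed compact set of positive measure. The main step is a local stability theorem for active sets on which the principal directions of strain are normal to three contact structures (Theorem~\ref{th:stability}).

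Specifically, let $\Omega\subset\R^3$ be a bounded Lipschitz domain, let $\mu,\nu,g,\alpha>0$, and set $Y=\{y\in H_0^1(\Omega)^3:\nabla\cdot y=0\}$ and $U=L^2(\Omega)^3$. Given $z_d\in U$, the problem reads
\begin{subequations}\label{eq:P}
\begin{align}
&\min_{(y,u)\in Y\times U}\ J(y,u)=\frac12\norm{y-z_d}^2+\frac\alpha2\norm{u}^2\\
&\text{subject to}\quad \int_\Omega\big(\mu\,\eps y+\nu\,\m(\eps y)\big):\eps v=\int_\Omega u\cdot v\qquad\forall v\in Y,\label{eq:state}
\end{align}
\end{subequations}
where $\eps y=\frac12(\nabla y+\nabla y^T)$, $\m(E)=(1-g/|E|)_+E$ and $\m(0)=0$. The fluid is Newtonian where $|\eps y|<g$ and thickens where $|\eps y|>g$. The active set is $\A=\{|\eps y|=g\}$.

The model is due to De los Reyes and Stadler \cite{DS}. Directional differentiability and strong stationarity were proved in \cite{DQ}, where the size of $\A$ is not discussed. The closest result we know of is that of Christof and Wachsmuth \cite[Section~5]{CW}. They show that control of the obstacle problem with a subharmonic obstacle reduces to state-constrained control of the Poisson equation, so that any contact at the optimum is biactive. In finite dimensions, the persistence of minimizers on a kink is explained by partial smoothness \cite{Lewis} and rests on the implicit function theorem. Here the multiplier is determined by a system that is not elliptic, and our estimate for it loses half a derivative. We replace the implicit function theorem by an iteration at the points where a maximal function of the data is bounded, in the spirit of \cite{Caf}. Other borrowed ideas are credited where they are used.

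\emph{Outline.} Section~\ref{s:prelim} treats generic controls and records the optimality system. In Section~\ref{s:example} we construct a global minimizer whose active set has interior points. The subelliptic estimate is proved in Section~\ref{s:sub} and the stability theorem in Section~\ref{s:stab}. Section~\ref{s:main} contains the main result.

\emph{Notation.} We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and $|\cdot|$ for Euclidean and Frobenius norms and for Lebesgue measure. Further, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\psi(D)$ is the Fourier multiplier with symbol $\psi$. The repeated index $l$ is summed. The centered Hardy--Littlewood maximal operator is denoted by $\mathcal M$ and is applied to functions extended by zero.

\section{Differentiability of the solution operator and stationarity}\label{s:prelim}
We begin with the facts that we take from \cite{DS} and \cite[Sections~2 and~3]{DQ}. Equation \eqref{eq:state} defines a Lipschitz operator $S:U\to Y$ with values in $H^2_{loc}(\Omega)^3$, and \eqref{eq:P} has a global minimizer. The operator $S$ is directionally differentiable, with $S'(u;h)=T^{-1}h$. Here, with $E=\eps S(u)$, the map $T:Y\to Y'$ is the Lipschitz and strongly monotone bijection given by
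\begin{gather*}
\langle T(v),v_1\rangle=\int_\Omega\big(\mu\,\eps v+\nu\,\m'(E;\eps v)\big):\eps v_1,\\
\m'(E;H)=\mathbf 1_{\{|E|>g\}}\Big[\Big(1-\frac g{|E|}\Big)H+\frac{g\,(E:H)}{|E|^3}E\Big]+\mathbf 1_{\A}\frac{(E:H)_+}{g^2}E .
\end{gather*}
The reduced cost is $j(u)=J(S(u),u)$. Since $\m$ is monotone and $1$-Lipschitz, difference quotients show that $\tau=\m(E)$ lies in $H^1_{loc}$ and satisfies
\begin{equation}\label{eq:mono}
\nabla\tau:\nabla E\ge0,\qquad|\nabla\tau|\le|\nabla E|\qquad\text{a.e.}
\end{equation}

The first result is the analogue of \cite[Corollary~2.3]{CCMW}.

\begin{proposition}\label{pr:generic}
$S$ is G\^ateaux differentiable at $u$ if and only if $|\A|=0$. Such controls form a dense $G_\delta$ subset of $U$.
\end{proposition}
\begin{proof}
If $|\A|=0$, then $T$ is linear. Conversely, if $S'(u;\cdot)$ is linear, then $T$ is odd, because the image of $U$ is dense in $Y'$. With $y=S(u)$ we get $0=\langle T(y)+T(-y),y\rangle=\nu g^2|\A|$. A Lipschitz map between separable Hilbert spaces is G\^ateaux differentiable on a dense set \cite[Theorem~1.2]{Mignot}. Finally, $u\mapsto|\A|$ is upper semicontinuous, so its zero set is a $G_\delta$.
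\end{proof}

For $u\in Y$ and $y=S(u)$ we use throughout the abbreviations
\[
E=\eps y,\quad P=\eps u,\quad\beta=(1-g/|E|)_+,\quad\tau=\m(E)=\beta E,\quad f=(z_d-y)/\alpha .
\]

\begin{definition}
A triple $(y,u,\zeta)\in Y\times Y\times L^2(\Omega)$ is \emph{stationary} for $z_d$ if $y=S(u)$ and
\begin{equation}\label{eq:adj}
\int_\Omega(\mu P+\nu\Lambda):\eps v=(f,v)\quad\forall v\in Y,\qquad\Lambda=\beta P+\zeta E,\qquad\zeta=\theta\,\frac{g\,E:P}{|E|^3},
\end{equation}
where $0\le\theta\le1$ on $\A$, $\theta=1$ on $\{|E|>g\}$, and $\theta=\zeta=0$ on $\{|E|<g\}$.
\end{definition}

Note that $|\zeta|\le|P|/g$. The adjoint state and the multiplier of \cite{DQ} correspond to $p=-\alpha u$ and $\lambda=-\alpha\Lambda$. Part (i) below is a variant of \cite[Theorem~5.1]{DQ}, which we prove for completeness.

\begin{proposition}\label{pr:stat}
Let $(y,u)$ be a local minimizer of \eqref{eq:P}.
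\begin{enumerate}[(i)]
\item We have $u\in Y$ and $\norm u_Y\le C\norm f$, and $(y,u,\zeta)$ is stationary for some $\zeta$.
\item If $E:P\ne0$ on a subset of $\A$ of positive measure, then $j$ is not G\^ateaux differentiable at $u$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For all $h\in U$ we have $0\le j'(u;h)/\alpha=(u,h)-(f,T^{-1}h)$. Using $\pm h$ gives $|(u,h)|\le C\norm f\norm h_{Y'}$, hence $u\in Y$ with the stated bound. By density,
\begin{equation}\label{eq:B}
(f,v)\le\langle T(v),u\rangle\qquad\forall v\in Y.
\end{equation}
Define $\Lambda$ outside $\A$ by \eqref{eq:adj}. Then \eqref{eq:B} implies
\[
(f,v)-\mu(P,\eps v)-\nu\int_{\Omega\setminus\A}\Lambda:\eps v\le\frac\nu{g^2}\int_\A\big((E:P)(E:\eps v)\big)_+ .
\]
We apply the Hahn--Banach theorem to the sublinear functional $\phi\mapsto\int_\A\phi_+$ on $L^1(\A)$. It shows that the left-hand side equals $\nu g^{-2}\int_\A\theta\,(E:P)(E:\eps v)$ for some $0\le\theta\le1$.

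(ii) If $j$ is G\^ateaux differentiable at $u$, then \eqref{eq:B} is an equality. Adding it for $\pm v$ gives $\int_\A|E:\eps v|\,E:P=0$ for all $v\in Y$. Let $x_0\in\A$ be a Lebesgue point of $\mathbf 1_\A E$ and $\mathbf 1_\A E:P$ at which $E:P\neq0$. Choose a solenoidal $v_0\in C_c^\infty(\R^3)^3$ with $\eps v_0(0)=E(x_0)$, and take $v=\delta v_0((\cdot-x_0)/\delta)$. Dividing by $\delta^3$ and letting $\delta\to0$ yields $\int|E(x_0):\eps v_0|=0$, a contradiction.
\end{proof}

We shall use three times a local form of the classical device of testing with the Laplacian, cf.\ \cite{BS}.

\begin{lemma}\label{le:H2}
On an open set, let $v\in H^2_{loc}$ be solenoidal, let $\sigma\in H^1_{loc}$ be symmetric, and suppose that $-\Div(\mu\,\eps v+\nu\sigma)+\nabla\pi=h\in L^2_{loc}$. For every compactly supported Lipschitz function $\chi$,
\begin{multline}\label{eq:H2}
\frac\mu2\int\chi|\nabla^2v|^2+\nu\int\chi\,\nabla\sigma:\nabla\eps v\\
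\le-\int\chi\,h\cdot\Delta v+C\int|\nabla\chi||\nabla v|\big(|\nabla^2v|+|\nabla\sigma|+|h|\big),
\end{multline}
with $C=C(\mu,\nu)$. The same holds with $|\Delta v|^2$ in place of $|\nabla^2v|^2$ on the left.
\end{lemma}
\begin{proof}
We have $\Div\eps v=\frac12\Delta v$ and $|\nabla\pi|\le C(|\nabla^2v|+|\nabla\sigma|+|h|)$. Multiply the equation by $-\partial_l(\chi\partial_lv)$. On the left use the identity $\int\partial_iF\,\partial_lG=\int\partial_lF\,\partial_iG$, valid for $F\in H^1_{loc}$ and compactly supported $G\in H^1$. Since $\nabla\cdot\partial_lv=0$, the pressure occurs only together with $\nabla\chi$, and \eqref{eq:H2} follows. For the second version, leave the term $\frac\mu2\Delta v$ as it is.
\end{proof}

\section{Existence of optimal controls with a large active set}\label{s:example}
Next we construct the solution that will later be perturbed. Its core is the Beltrami field $\mathbf s$ in the orthonormal frame
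\[
\mathbf t=(\cos x_3,-\sin x_3,0),\qquad\mathbf s=(\sin x_3,\cos x_3,0),\qquad\mathbf e=(0,0,1).
\]
One checks that $\curl\mathbf s=\mathbf s$, $\curl\mathbf t=\mathbf t$, $-\Delta\mathbf s=\mathbf s$ and $2\eps\mathbf s=\mathbf t\otimes\mathbf e+\mathbf e\otimes\mathbf t$. In particular $|\eps\mathbf s|^2\equiv\frac12$.

\subsection{Localized Beltrami flows}
We want to cut off $\mathbf s$ without increasing its shear rate. For this we solve the linearized constraint by a differential operator, an instance of Gromov's algebraic solvability \cite[Section~2.3.8]{Gromov}.

\begin{lemma}\label{le:R}
There is a linear differential operator $R$, whose coefficients are trigonometric polynomials in $x_3$, such that $\nabla\cdot R\phi=0$ and $2\eps\mathbf s:\eps(R\phi)=\phi$ for every smooth function $\phi$.
\end{lemma}
\begin{proof}
The operators $\partial_t=\mathbf t\cdot\nabla$ and $\partial_s=\mathbf s\cdot\nabla$ commute, and $[\partial_3,\partial_t]=-\partial_s$, $[\partial_3,\partial_s]=\partial_t$. For $v=v_1\mathbf t+v_2\mathbf s+v_3\mathbf e$ we have
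\[
\nabla\cdot v=\partial_tv_1+\partial_sv_2+\partial_3v_3,\qquad2\eps\mathbf s:\eps v=\partial_3v_1+v_2+\partial_tv_3 .
\]
Put $v_2=\phi-\partial_3v_1-\partial_tv_3$ and $v_3=\partial_sv_1+v_0$. It remains to solve
\[
L_1v_1+L_0v_0=-\partial_s\phi,\qquad L_1=2\partial_t-\partial_s^2\partial_t,\quad L_0=\partial_3-\partial_s\partial_t .
\]
Let $\mathcal I$ be the set of polynomials in $\partial_t,\partial_s$ that can be written as $L_1R_1+L_0R_0$ with operators $R_0,R_1$ of the stated type. It is an ideal, it contains $L_1$, and it is invariant under the derivation $\mathsf dq=[\partial_3,q]=L_0q-qL_0$. Hence it contains
\[
q_1=-\tfrac12(\mathsf d^2L_1+7L_1)=\partial_t^3-6\partial_t,\qquad q_2=-\tfrac13\mathsf dq_1=\partial_t^2\partial_s-2\partial_s .
\]
It then contains $\partial_tq_2-\partial_sq_1=4\partial_t\partial_s$, and finally $\partial_t(\partial_t\partial_s)-q_2=2\partial_s$.
\end{proof}

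\begin{lemma}\label{le:flow}
Let $O\subset\Omega$ be open and $Q\subset O$ compact. There are $\omega>0$ and a solenoidal $\bar y\in C_c^\infty(O)^3$ such that $\bar y(x)=\sqrt2\,g\,\omega^{-1}\mathbf s(\omega x)$ on an open neighborhood $\Omega_1$ of $Q$. Moreover, with $\bar u=-\frac\mu2\Delta\bar y$, $\bar E=\eps\bar y$, $\bar P=\eps\bar u$ and $\kappa=\mu\omega^2/2$,
\[
|\bar E|\le g\ \text{ in }\R^3,\qquad\bar P=\kappa\bar E\ \text{ on }\{|\bar E|=g\},\qquad\bar y=S(\bar u).
\]
\end{lemma}
\begin{proof}
Choose $\psi_0\in C^\infty(\R^3;[0,1])$ equal to $0$ near $Q$ and to $1$ outside a compact subset of $O$. Let $q$ be the order of $R$ plus $5$, and let $\psi(x)=\psi_0(x/\omega)^{2q}$ with $\omega\ge1$. Then
\begin{equation}\label{eq:psi}
|\nabla^d\psi|^2\le C\omega^{-2}\psi\qquad(1\le d\le q).
\end{equation}
Put $v_0=\curl((1-\psi)\mathbf s)$ and $v=v_0-R\big(2\eps\mathbf s:\eps v_0-(1-\psi)\big)$. The field $v-(1-\psi)\mathbf s$ is a combination of derivatives of $\psi$ of orders $1,\dots,q-3$, with fixed trigonometric coefficients. By Lemma~\ref{le:R}, $H=\eps v-(1-\psi)\eps\mathbf s$ is orthogonal to $\eps\mathbf s$. For large $\omega$, \eqref{eq:psi} therefore gives
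\[
2|\eps v|^2=(1-\psi)^2+2|H|^2\le1-\psi+C\omega^{-2}\psi\le1-\psi/2 .
\]
If $2|\eps v|^2=1$ at a point, then $\psi=0$ there, and \eqref{eq:psi} shows that $\eps(-\Delta v)=\eps\mathbf s=\eps v$ at that point. Take $\bar y(x)=\sqrt2\,g\,\omega^{-1}v(\omega x)$. Since $\m(\bar E)=0$, we have $\bar y=S(\bar u)$.
\end{proof}

\subsection{Global optimality}
Given such a flow, choose $\zeta_0\in C_c^\infty(\Omega_1)$ with $0\le\zeta_0\le\kappa/2$ and $\zeta_0>0$ on $Q$. For $0<\vartheta\le1$ set
\begin{equation}\label{eq:zbar}
\bar\zeta=\vartheta\zeta_0,\qquad\bar z=\bar y-\alpha\Div(\mu\bar P+\nu\bar\zeta\bar E)\in C_c^\infty(\Omega)^3 .
\end{equation}
Then $(\bar y,\bar u,\bar\zeta)$ is stationary for $\bar z$. We prove global optimality by expanding the Lagrangian, as in \cite{ADH}.

\begin{theorem}\label{th:global}
In each of the following cases, the choices above can be made so that for $z_d=\bar z$ and some $c>0$,
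\begin{equation}\label{eq:growth}
j(u)-j(\bar u)\ge c\norm{u-\bar u}^2\qquad\forall u\in U.
\end{equation}
\begin{enumerate}[(a)]
\item $\alpha>0$ is arbitrary, and $Q$ is a sufficiently small closed ball around a given point of $\Omega$.
\item $Q\subset\Omega$ is any compact set, and $0<\alpha<\alpha_0(Q,\Omega,\mu,g)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y=S(u)$, $E=\eps y$, $\tau=\m(E)$, $v=y-\bar y$ and $h=u-\bar u$. Testing the difference of the state equations with $\bar u$ and using \eqref{eq:zbar}, we find
\begin{equation}\label{eq:expand}
j(u)-j(\bar u)=\frac12\norm v^2+\frac\alpha2\norm h^2+\alpha\nu\int_\Omega\big(\tau:\bar P-\bar\zeta\bar E:\eps v\big).
\end{equation}
On the compact set of pairs $(x,H)$ with $x\in\overline\Omega$ and $|H|=1$, the function $g-H:\bar E$ is nonnegative. Where it vanishes we have $H=\bar E/g$, and so $H:\bar P-g\zeta_0=g(\kappa-\zeta_0)>0$. Hence there is $C_1>0$ such that $H:\bar P-g\zeta_0\ge-C_1(g-H:\bar E)$ for all these pairs. We claim that
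\[
\tau:\bar P-\zeta_0\bar E:\eps v\ge-C_1\,\tau:\eps v\qquad\text{a.e.}
\]
Indeed, $\zeta_0\bar E:\eps v\le\zeta_0g(|E|-g)$, which settles the case $|E|\le g$. If $|E|>g$, take $H=E/|E|$ and use $\tau=(|E|-g)H$ together with $H:\eps v\ge g-H:\bar E$. The state equations give $\nu\int\tau:\eps v\le(h,v)$, and therefore
\begin{equation}\label{eq:lower}
\nu\int_\Omega\big(\tau:\bar P-\zeta_0\bar E:\eps v\big)\ge-C_1\norm h\norm v .
\end{equation}
With $O=\Omega$ and $\vartheta=1$, Young's inequality now proves (b) for $\alpha_0=C_1^{-2}$.

For (a), let the given point be $0$, fix $R_0$ with $B(0,2R_0)\Subset\Omega$, and take $O=B(0,s)$ with $s<R_0$. We claim that if $s$ is small, then
\begin{equation}\label{eq:I}
I:=\nu\int_\Omega\tau:\bar P\ge-\tfrac13\norm h^2\qquad\text{for all }u\in U .
\end{equation}
We may assume $I<0$. Apply Lemma~\ref{le:H2} with $\sigma=\tau$ and a function $0\le\chi\le1$ equal to $1$ on $O$. By \eqref{eq:mono}, we have $|\nabla\tau|\le|\nabla^2v|$ outside $O$, and
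\[
\nu\int\chi\,\nabla\tau:\nabla\eps v\ge\nu\int\tau:\Delta\bar E=-\frac2\mu I>0 .
\]
First let $\chi$ be the square of a fixed cutoff function that equals $1$ on $B(0,R_0)$. Since $\norm v_Y\le C\norm h$, Young's inequality gives $\norm v_{H^2(B(0,R_0))}\le C\norm h$, with $C$ independent of $s$ and $\bar y$. Next let $\chi=\min\{1,(\log(R_0/|x|))_+/\log(R_0/s)\}$ and use the second version of \eqref{eq:H2}. By Hardy's inequality for $\nabla v$ and by $|h\cdot\Delta v|\le\frac\mu2|\Delta v|^2+\frac1{2\mu}|h|^2$,
\[
-I\le\Big(\frac14+\frac C{\log(R_0/s)}\Big)\norm h^2 .
\]
This proves \eqref{eq:I}. Adding $\vartheta$ times \eqref{eq:lower} to $1-\vartheta$ times \eqref{eq:I}, we see that the last term of \eqref{eq:expand} is at least $-\alpha(\frac13+CC_1\vartheta)\norm h^2$. Thus \eqref{eq:growth} holds for small $\vartheta$.
\end{proof}

\section{Estimates for the multiplier: Subellipticity}\label{s:sub}
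Taking the curl of the adjoint equation leads to the operator
\[
\LL_A\eta=\curl\Div(\eta A),
\]
where $A$ is a symmetric matrix field and $\eta$ is a scalar. Its principal symbol $-\xi\times A\xi$ vanishes at the eigenvectors of $A$, so it is never elliptic. The following condition restores half of the lost derivative.

\begin{definition}
A symmetric $C^1$ matrix field $A$ is \emph{twisted} at $x$ if $A(x)$ has simple eigenvalues and its local unit eigenvector fields satisfy $X_i\cdot\curl X_i\ne0$ at $x$ for $i=1,2,3$.
\end{definition}

This is an open condition on $(A(x),\nabla A(x))$. It says that, for $i\ne k$, the fields $X_i$, $X_k$ and $[X_i,X_k]$ span $\R^3$. The field $\eps\mathbf s$ is twisted everywhere. Indeed, its eigenvalues are $0,\pm\frac12$, its eigenvectors are $\mathbf s$ and $(\mathbf t\pm\mathbf e)/\sqrt2$, and the values of $X_i\cdot\curl X_i$ are $1,\frac12,\frac12$.

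\begin{proposition}\label{pr:sub}
Let $\mathcal K$ be a compact set of affine symmetric matrix fields that are twisted at $0$. There are $r_*,C>0$ such that the following holds for every $A\in\mathcal K$.
\begin{enumerate}[(i)]
\item For $0<\ell\le1$ and $\eta\in L^2(\R^3)$ supported in $B(0,r_*)$,
\[
\norm{|\ell D|^{3/2}\langle\ell D\rangle^{-3}\eta}\le C\ell^{-1/2}\norm{\langle\ell D\rangle^{-3}\ell^2\LL_A\eta}+C\ell^{1/2}\norm{\langle\ell D\rangle^{-2}\eta}.
\]
\item For $F\in H^2(\R^3)$, we have $\norm F_{L^\infty}\le C\norm F^{1/4}\norm{\LL_{A(0)}F}^{3/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We use the simplest case of H\"ormander's estimate \cite{Hor}. For real vector fields $X,X'\in C_c^\infty$ and $F\in H^1$,
\begin{equation}\label{eq:Kohn}
\norm{[X,X']F}_{H^{-1/2}}\le C\big(\norm{XF}+\norm{X'F}+\norm F\big).
\end{equation}
We recall Kohn's proof \cite{Kohn}, which shows that $C$ depends only on finitely many derivatives of the fields. The operator $B=\langle D\rangle^{-1}[X,X']$ has order zero, and the square of the left-hand side is $(XX'F-X'XF,BF)$. Since $X^*B+BX$ has order zero, $|(XX'F,BF)|\le C\norm{X'F}(\norm{XF}+\norm F)$. The other term is treated in the same way.

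Put $|\eta|_s=\norm{\langle\ell D\rangle^{-3}\eta}_{H^s}$. The symbol $\varpi(\xi)=\langle\ell\xi\rangle^{-3}$ satisfies $|\nabla\varpi|\le C\varpi/\langle\xi\rangle$ and $\varpi(\xi)\le C\langle\xi-\xi'\rangle^3\varpi(\xi')$, uniformly in $\ell$. By Young's inequality on the Fourier side, multiplication by a $C_c^\infty$ function is bounded for $|\cdot|_s$, and $\norm{[\varpi(D),X]F}_{H^s}\le C|F|_s$. Both bounds are uniform in $\ell$.

Choose $r_*$ so that every $A\in\mathcal K$ is twisted on $\overline B(0,3r_*)$, and cut off its eigenvector fields outside $B(0,2r_*)$. Let $\lambda_1,\lambda_2,\lambda_3$ be the eigenvalues. The formula for the symbol shows that $X_3\cdot\LL_A\eta=\pm(\lambda_1-\lambda_2)X_2X_1\eta$ up to terms of order at most one, and likewise after permuting the indices. Hence
\[
|X_kX_i\eta|_0\le C\Xi\quad(i\ne k),\qquad\text{where }\Xi=|\LL_A\eta|_0+|\eta|_1 .
\]
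Applying \eqref{eq:Kohn} to $X_2$, $X_3$ and $F=\varpi(D)X_1\eta$ gives $|[X_2,X_3]X_1\eta|_{-1/2}\le C\Xi$. Since $X_2,X_3,[X_2,X_3]$ span $\R^3$ near the support of $\eta$, it follows that $|X_1\eta|_{1/2}\le C\Xi$. The same holds for $X_2\eta$ and $X_3\eta$, so $|\eta|_{3/2}\le C\Xi$. Multiply by $\ell^{3/2}$ and use $\ell\langle\xi\rangle\le\langle\ell\xi\rangle$.

(ii) In an eigenbasis, $|\xi\times A(0)\xi|^2\ge c(\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2)$. On the region where $|\xi_3|$ is the largest coordinate, the integral of $(1+|\xi\times A(0)\xi|^2)^{-1}$ is therefore at most $C\int_\R\xi_3^{-2}\log(1+2\xi_3^4)\,d\xi_3<\infty$. The other two regions are analogous. The Cauchy--Schwarz inequality gives $\norm F_{L^\infty}\le C(\norm F+\norm{\LL_{A(0)}F})$, and optimizing over dilations of $F$ gives (ii).
\end{proof}

\section{Stability of the active set}\label{s:stab}
We now show that a twisted active set with strict complementarity survives perturbations. The argument is local and uses only stationarity.

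\begin{assumption}\label{as}
The triples $(y^k,u^k,\zeta^k)$ are stationary for $z^k\in U$, the set $\Omega_0\subset\Omega$ is open, and:
\begin{enumerate}
\item $u^k\rightharpoonup\bar u$ in $Y$ and $\zeta^k\rightharpoonup\bar\zeta$ in $L^2(\Omega_0)$;
\item $\bar y=S(\bar u)$, $\bar u$ and $\bar\zeta$ are smooth in $\Omega_0$;
\item in $\Omega_0$, the field $\bar E$ is twisted, $|\bar E|=g$, and $0<\bar\zeta<g^{-2}\bar E:\bar P$.
\end{enumerate}
\end{assumption}

Fix a compact set $Q\subset\Omega_0$ and $L>0$. Choose $c>0$ such that $2c\le\bar\zeta\le g^{-2}\bar E:\bar P-2c$ near $Q$. We consider one of the triples, drop the index $k$, and fix a point
\begin{equation}\label{eq:good}
x_0\in Q\qquad\text{with}\qquad\mathcal M(|z^k|^2)(x_0)\le L .
\end{equation}
Our aim is to show that the averages of $|w|$ around $x_0$ tend to zero, where
\[
w=\tfrac12(|E|^2-g^2).
\]
As long as the mollified multiplier stays strictly between its bounds, the optimality system controls $w$ and the small scales of $y$ and $u$. In turn, these control the change of the multiplier from one scale to the next.

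\subsection{Scales and induction hypothesis}
For $n\in\mathbb N$ let $\ell_n=2^{-n}$ and
\[
r_n=\ell_n^{0.48},\qquad a_n=\ell_n^{1.98},\qquad b_n=\ell_n^{0.47},\qquad K_n=(r_n/\ell_n)^{3/2}=\ell_n^{-0.78}.
\]
We omit the index of these numbers when it equals $n$. On a ball $B$ with center $x_0$ and radius between $r$ and $2r$, we use the normalized norms
\[
\norm F_q=\Big(r^{-3}\int_B|F|^q\Big)^{1/q},\qquad\norm F_{(t)}=r^{-3/2}\inf\big\{\norm{\langle\ell D\rangle^tG}_{L^2(\R^3)}:G|_B=F\big\},
\]
and $\norm F_\infty$ is the essential supremum on $B$. A \emph{cutoff} is a function $\chi\in C_c^\infty(B;[0,1])$ that equals $1$ on a slightly smaller ball and satisfies $|\nabla^d\chi|\le C_dr^{-d}$. For an expression multiplied by a cutoff or by one of its derivatives, $\norm\cdot_{(t)}$ is taken on $\R^3$.

The following facts are obtained by rescaling $\ell$ to $1$. The operator $\ell\nabla$ lowers the index $t$ by one. For $t=0,1,2$, the norm $\norm F_{(t)}$ is equivalent to $\sum_{d\le t}\ell^d\norm{\nabla^dF}_2$. For $|t|\le4$, multiplication by $\psi$ has norm at most $C\max_{d\le4}\ell^d\norm{\nabla^d\psi}_\infty$. Finally, the Sobolev embeddings give
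\begin{equation}\label{eq:Sob}
\begin{gathered}
\norm F_\infty\le CK\norm F_{(2)},\qquad\norm F_{(-2)}\le CK\norm F_1,\qquad\norm F_4^2\le CK\norm F_{(1)}^2,\\
\norm G_{(-1)}\le CK\norm{F_1}_2\norm{F_2}_{(1)}\quad\text{if }|G|\le|F_1||F_2| .
\end{gathered}
\end{equation}

Fix a real radial $\varphi\in C_c^\infty(B(0,1))$ with $\hat\varphi(\xi)=1+O(|\xi|^8)$. Let $M=M_n$ be convolution with $\varphi_\ell=\ell^{-3}\varphi(\cdot/\ell)$, and write
\[
F_n=M_nF,\qquad\tilde F=F-F_n .
\]
For $|i-n|\le1$, the operator $M_i$ is bounded from any norm $\norm\cdot_{(t)}$ to any other, uniformly in $n$, after reducing the radius by $2\ell$. The quotient $(1-\hat\varphi(\xi))/|\xi|^8$ extends to an entire function. By the Paley--Wiener theorem we can thus write
\begin{equation}\label{eq:Theta}
1-M=\ell^4\Delta^2\Theta,\qquad\Theta=\ell^4\Delta^2\Theta_1,
\end{equation}
with convolution operators whose kernels are supported in $\overline B(0,\ell)$. By their symbols, $\Theta$ raises the index $t$ by $4$ and $\Theta_1$ raises it by $8$.

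Let $(F,t,\gamma_n)$ stand for any of the three triples
\[
(E,\,1,\,\ell_na_n),\qquad(u,\,0,\,a_n),\qquad(\zeta,\,-\tfrac32,\,b_n).
\]
The induction hypothesis, with norms taken at scale $n$ on $B(x_0,r_n)$, is
\begin{equation}\tag{$H_n$}
\norm{\tilde F}_{(t)}\le\gamma_n,\qquad\norm w_1\le a_n^2,\qquad\norm{M_i\tilde\zeta}_\infty\le\ell_n^{0.04}\quad(|i-n|\le1).
\end{equation}

\begin{lemma}\label{le:base}
For every sufficiently large $n_0$ there is $k_0$ such that, for all $k\ge k_0$ and $x_0\in Q$, hypothesis $(H_{n_0})$ holds and
\begin{equation}\label{eq:init}
|\nabla^d(F_{n_0}-\bar F)|\le\ell_{n_0}\quad\text{on }B(x_0,r_{n_0}),\qquad0\le d\le10,\quad F\in\{E,u,\zeta\}.
\end{equation}
Moreover, the states $y^k$ are uniformly bounded near $Q$.
\end{lemma}
\begin{proof}
We have $h=u^k-\bar u\to0$ in $U$. Hence $v=y^k-\bar y\to0$ in $Y$, $\tau^k\to0$ in $L^2(\Omega_0)$ and $w^k\to0$ in $L^1(\Omega_0)$. Apply Lemma~\ref{le:H2} in $\Omega_0$ with $\sigma=\tau^k$ and with $\chi$ the square of a test function. By \eqref{eq:mono}, $|\nabla\tau^k|\le|\nabla^2v|+C$ on the support of $\chi$, and
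\[
\int\chi\,\nabla\tau^k:\nabla\eps v\ge\int\tau^k:\partial_l(\chi\partial_l\bar E)\to0 .
\]
Young's inequality gives $y^k\to\bar y$ in $H^2_{loc}(\Omega_0)$, and hence locally uniformly. Also $\zeta^k\to\bar\zeta$ in $H^{-3/2}_{loc}(\Omega_0)$, and mollifications at a fixed scale converge locally uniformly with all derivatives. The limit satisfies $\bar w=0$ and $\bar F-M_{n_0}\bar F=O(\ell_{n_0}^8)$ in $C^{10}$ near $Q$. The assertions follow by choosing first $n_0$ and then $k_0$.
\end{proof}

\subsection{The induction step}
Let $n>n_0$, and assume \eqref{eq:init} and $(H_i)$ for $n_0\le i<n$. The constants $C$ below are independent of $n$, $n_0$, $k$ and $x_0$. We start on $B(x_0,1.3\,r)$, noting that $r_{n-1}>1.39\,r$. Each convolution or cutoff reduces the radius by a small fixed multiple of $r$. This happens a bounded number of times and $\ell/r$ is small for large $n_0$, so all our balls can be taken to contain $B(x_0,1.1\,r)$. By Assumption~\ref{as}, \eqref{eq:good}, Lemma~\ref{le:base} and $(H_{n-1})$,
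\begin{equation}\label{eq:crude}
\norm P_2+\norm\zeta_2\le Cr^{-3/2},\qquad\norm f_2\le C,\qquad g\norm\tau_1\le\norm w_1\le Ca^2 .
\end{equation}
We first recover the estimates at scale $n$ up to a constant. Afterwards we improve them by a positive power of $\ell$.

\begin{lemma}\label{le:apriori}
For each of the three triples,
\begin{equation}\label{eq:ap1}
\norm{\Theta F}_{(t+4)}+\norm{\tilde F}_{(t)}+\sum_{d=4}^{10}\ell^d\norm{\nabla^dF_n}_2\le C\gamma_n .
\end{equation}
Moreover,
\begin{equation}\label{eq:ap2}
\begin{gathered}
\norm{E_n-\bar E}_{C^2}+\norm{P_n-\bar P}_\infty\le C\ell_{n_0}^{0.2},\\
\ell^d|\nabla^dE_n|\le C\ell^2\quad(2\le d\le10),\qquad\ell^d|\nabla^d\zeta_n|\le CKb\quad(0\le d\le10).
\end{gathered}
\end{equation}
Finally, $\tilde u=\curl\Psi_u$ and $\tilde y=\curl\Psi_y$, with $\norm{\Psi_u}_{(1)}\le C\ell a$ and $\norm{\Psi_y}_{(3)}\le C\ell^3a$.
\end{lemma}
\begin{proof}
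We use the identity
\begin{equation}\label{eq:tele}
F_i-F_{i-1}=M_i(F-F_{i-1})-M_{i-1}(F-F_i).
\end{equation}
For $n_0<i<n$ and $d\le10$, the hypotheses $(H_{i-1})$ and $(H_i)$ give on the present ball
\begin{equation}\label{eq:incr}
\norm{\nabla^d(F_i-F_{i-1})}_2\le C(r_i/r)^{3/2}\ell_i^{-d}\gamma_i,\qquad\norm{\nabla^d(F_i-F_{i-1})}_\infty\le CK_i\ell_i^{-d}\gamma_i .
\end{equation}
For $d\ge4$, the exponent of $\ell_i$ in the first bound is at most $0.72-4+2.98<0$. Summing and using \eqref{eq:init}, we get $\ell^d\norm{\nabla^dF_{n-1}}_2\le C\gamma_n$. The bound for $\Theta F$ now follows from
\[
\Theta F=\Theta(F-F_{n-1})+\Theta_1(\ell^4\Delta^2F_{n-1}),
\]
and the bound for $\tilde F$ from \eqref{eq:Theta}. Consequently \eqref{eq:incr} also holds for $i=n$, which completes \eqref{eq:ap1}.

For $E$, $u$ and $\zeta$, the product $K_i\gamma_i$ equals $\ell_i^{2.2}$, $\ell_i^{1.2}$ and $\ell_i^{-0.31}$, respectively. Summing the second bound in \eqref{eq:incr} gives \eqref{eq:ap2}. Since $u$ and $y$ are solenoidal and $\Delta y=2\Div E$, we may take $\Psi_u=-\ell^4\curl\Delta\Theta u$ and $\Psi_y=-2\ell^4\curl\Div\Theta E$.
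\end{proof}

The next lemma compares the nonlinear terms with their mollifications. It uses a higher order version of the commutator identity of Constantin, E and Titi \cite{CET}. Put
\[
W=\tfrac12(|E_n|^2-g^2),\qquad\rho=|W|+|\tilde E| ,
\]
so that $\beta+|\tau|\le C(|E|-g)_+\le C\rho$.

\begin{lemma}\label{le:comm}
The following estimates hold:
\begin{gather}
\norm{W-Mw}_{(2)}\le C\ell^2a,\qquad\norm W_{(1)}+\norm\rho_{(1)}+\norm\tau_{(1)}\le C\ell a,\label{eq:W}\\
\norm{\Lambda_n-\zeta_nE_n}_2+\norm{\tilde\Lambda-\tilde\zeta E_n}_{(-1)}\le C\ell b .\label{eq:Lam}
\end{gather}
\end{lemma}
\begin{proof}
The commutator $[M,E_n]$ has the kernel $\varphi_\ell(x-x')(E_n(x')-E_n(x))$. By \eqref{eq:ap2}, its derivatives of order $d\le4$ are $O(\ell^{-2-d})$. Hence
\begin{equation}\label{eq:c1}
\norm{[M,E_n]G}_{(2)}\le C\ell\norm G_{(-2)} .
\end{equation}
Next let $\mathcal R(F,G)=M(FG)-F\,MG-G\,MF+FG$, that is,
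\[
\mathcal R(F,G)(x)=\int\varphi_\ell(h)\big(F(x+h)-F(x)\big)\big(G(x+h)-G(x)\big)\,dh .
\]
We expand the product of the two differences in $h$, with integral remainder of order $8$. The Taylor polynomial integrates to zero by the choice of $\varphi$. In each term of the remainder, one factor carries at least four derivatives. We estimate that factor by \eqref{eq:ap1} and the other one by \eqref{eq:ap2}. Differences of $E_n$, as well as $\ell^d\nabla^dE_n$ for $d\ge1$, are $O(\ell)$. The same argument applies after up to two derivatives in $x$. Since $Ka=\ell^{1.2}$, we obtain
\begin{equation}\label{eq:c2}
\norm{\mathcal R(E_n,E_n)}_{(2)}\le C\ell^2a,\qquad\norm{\mathcal R(E_n,\zeta_n)}_2\le C(\ell b+Kb\,\ell a)\le C\ell b .
\end{equation}

Expanding $|E_n+\tilde E|^2$ and using $ME_n+M\tilde E=E_n$ gives
\[
W-Mw=-\tfrac12\mathcal R(E_n,E_n)-[M,E_n]\tilde E-\tfrac12M|\tilde E|^2 ,
\]
where products of matrices are contracted. By \eqref{eq:Sob}, $\norm{M|\tilde E|^2}_{(2)}\le CK\ell^2a^2\le C\ell^2a$ and $\norm{Mw}_{(2)}\le CKa^2\le C\ell a$. With \eqref{eq:c1} and \eqref{eq:c2}, this proves the bounds for $W$ and $\rho$. The identity $E:\partial_lE=\partial_lW+\tilde E:\partial_lE_n+E:\partial_l\tilde E$ and the chain rule for $\tau=\beta E$ give $|\nabla\tau|\le C(|\nabla W|+|\nabla\tilde E|+\rho)$. This completes \eqref{eq:W}.

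The field $G=\Lambda-\zeta E_n=\beta P+\zeta\tilde E$ satisfies $|G|\le C|P|\rho$. By \eqref{eq:Sob} and \eqref{eq:crude},
\[
\norm G_{(-1)}\le CKr^{-3/2}\ell a=C\ell^{1.48}\le C\ell b .
\]
Moreover,
\[
\Lambda_n-\zeta_nE_n=MG+[M,E_n]\tilde\zeta+\mathcal R(E_n,\zeta_n)-\zeta_nM\tilde E ,
\]
and each term on the right is $O(\ell b)$ in $\norm\cdot_2$. Finally, $\tilde\Lambda-\tilde\zeta E_n=G-(\Lambda_n-\zeta_nE_n)$.
\end{proof}

\begin{proposition}[Improvement for the multiplier]\label{pr:mult}
If $n_0$ is large, then for every cutoff $\chi$,
\begin{equation}\label{eq:mult}
\norm{\chi\tilde\zeta}_{(-3/2)}\le C\ell^{0.004}b,\qquad\norm{M_i(\chi\tilde\zeta)}_{L^\infty(\R^3)}\le C\ell^{0.05}\quad(|i-n|\le1).
\end{equation}
Moreover,
\begin{equation}\label{eq:strict}
c\le\zeta_n\le g^{-2}E_n:P_n-c .
\end{equation}
\end{proposition}
\begin{proof}
Equation \eqref{eq:adj} implies $\curl\Div(\mu\tilde P+\nu\tilde\Lambda)=-\curl\tilde f$, and we have $\norm{\tilde P}_{(-1)}\le Ca/\ell$. Let $\eta=\chi\tilde\zeta$. The commutator of $\chi$ with $\ell^2\curl\Div$ is a first-order operator in $\ell\nabla$ with coefficients $O(\ell/r)$. So \eqref{eq:crude} and \eqref{eq:Lam} give
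\begin{equation}\label{eq:Leta}
\norm{\ell^2\LL_{E_n}\eta}_{(-3)}\le C\big(a/\ell+\ell+\ell b+\ell b/r\big)\le C\ell^{0.98}.
\end{equation}

Let $A$ be the first-order Taylor polynomial of $E_n$ at $x_0$. By \eqref{eq:ap2}, for large $n_0$ the field $A(x_0+\cdot)$ belongs to a fixed compact set as in Proposition~\ref{pr:sub}. Also $\ell^d|\nabla^d(E_n-A)|\le Cr^2$ for $d\le4$. By interpolation,
\[
\norm\eta_{(-1)}\le\norm\eta_{(-3/2)}^{2/3}\norm\eta_{(0)}^{1/3}\le Cb^{2/3}r^{-1/2}\le C\ell^{0.07}.
\]
Since $r^2\ell^{0.07}=\ell^{1.03}$, estimate \eqref{eq:Leta} remains true with $A$ in place of $E_n$. Proposition~\ref{pr:sub}(i) then gives $\norm{|\ell D|^{3/2}\eta}_{(-3)}\le C\ell^{0.48}$.

Let $\delta=\ell^{0.004}$. The frequencies $|\ell\xi|\ge\delta$ contribute at most $C\delta^{-3/2}\ell^{0.48}=C\delta b$ to $\norm\eta_{(-3/2)}$. For the remaining frequencies, use \eqref{eq:Theta} to write
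\[
\eta=\ell\,\nabla\cdot(\chi V)-\ell\,\nabla\chi\cdot V,\qquad V=\ell^3\nabla\Delta\Theta\zeta,\qquad\norm V_{(-1/2)}\le Cb .
\]
They therefore contribute at most $C(\delta+\ell/r)b\le C\delta b$. This proves the first estimate in \eqref{eq:mult}.

Replacing $E_n$ in \eqref{eq:Leta} by the constant matrix $A(x_0)$ gives
\[
\norm{\ell^2\LL_{A(x_0)}\eta}_{(-4)}\le C(\ell^{0.98}+rb)\le Crb .
\]
Proposition~\ref{pr:sub}(ii), applied to $M_i\eta$, now yields
\[
\norm{M_i\eta}_{L^\infty}\le CKb^{1/4}(rb)^{3/4}=C\ell^{-0.78+0.47+0.36}=C\ell^{0.05}.
\]
We combine this with \eqref{eq:tele}, \eqref{eq:init} and the last part of $(H_i)$ for $i<n$. It follows that $|\zeta_n-\bar\zeta|\le C\ell_{n_0}^{0.04}$. In view of \eqref{eq:ap2} and the choice of $c$, \eqref{eq:strict} holds for large $n_0$.
\end{proof}

\begin{proposition}[Improvement for the state and the control]\label{pr:energy}
If $n_0$ is large, then
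\begin{equation}\label{eq:energy}
\norm{\tilde u}_2^2+\norm w_1\le C\ell^{0.01}a^2,\qquad\norm{\tilde E}_{(1)}\le C\ell^{0.001}\ell a .
\end{equation}
\end{proposition}
\begin{proof}
\textbf{Step 1.} We apply $1-M$ to \eqref{eq:state} and \eqref{eq:adj}. We test the first equation with $v_u=\curl(\chi\Psi_u)$ and the second with $v_y=\curl(\chi\Psi_y)$. By Lemma~\ref{le:apriori},
\begin{gather*}
\norm{v_u-\chi\tilde u}_2\le C\ell a/r,\qquad\norm{\eps v_u-\chi\tilde P}_2\le Ca/r,\\
\norm{v_y}_2\le C\ell^2a,\qquad\norm{\eps v_y-\chi\tilde E}_{(2)}\le C\ell^2a/r .
\end{gather*}
By Lemmas~\ref{le:apriori} and~\ref{le:comm}, $\norm{\mu\tilde E+\nu\tilde\tau}_2\le C\ell a$ and $\norm{\mu\tilde P+\nu\tilde\Lambda}_{(-2)}\le Cb$. The errors caused by the cutoff and by $\tilde f$ are thus bounded by multiples of
\[
\ell a^2/r=\ell^{0.52}a^2,\qquad b\,\ell^2a/r=\ell^{0.01}a^2,\qquad\ell^2a=\ell^{0.02}a^2 .
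\]
When we subtract the two identities, the terms $\mu\chi\tilde E:\tilde P$ cancel. We obtain
\begin{equation}\label{eq:id}
\av\chi|\tilde u|^2+\nu\,\av\chi\big(\tilde\Lambda:\tilde E-\tilde\tau:\tilde P\big)\le C\ell^{0.01}a^2 .
\end{equation}
By \eqref{eq:Lam}, replacing $\tilde\Lambda$ by $\Lambda-\zeta_nE_n$ in \eqref{eq:id} costs at most $C\ell b\,\ell a=C\ell^{0.49}a^2$. Replacing $\tilde\tau$ by $\tau$ costs at most $C\norm{\tau_n}_{(1)}\norm{\tilde P}_{(-1)}\le CKa^3/\ell=C\ell^{0.2}a^2$.

\textbf{Step 2.} We compute the resulting integrand. On $\{|E|\le g\}$ we have $\zeta w=0$ and $\tau=0$. Where $s=|E|>g$,
\[
\zeta w-\tau:P=-\frac{(s-g)^2(2s+g)}{2s^3}\,E:P,\qquad\frac w{g^2}-\beta=\frac{(s-g)^2(s+2g)}{2g^2s}.
\]
Hence, a.e.\ in the ball, $\zeta w-\tau:P=O(|P|\rho^2)$ and $\beta=g^{-2}w_++O(\rho^2)$. Furthermore,
\[
E:\tilde E=w-W+\tfrac12|\tilde E|^2,\qquad E_n:\tilde E=w-W-\tfrac12|\tilde E|^2 .
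\]
Since $E_n$, $P_n$ and $\zeta_n$ are bounded, we find
\begin{align*}
(\Lambda-\zeta_nE_n):\tilde E-\tau:\tilde P
&=\beta E_n:P_n-\zeta_nw-\tilde\zeta W+(\zeta w-\tau:P)\\
&\qquad+\beta(P+P_n):\tilde E+\tfrac12(\zeta+\zeta_n)|\tilde E|^2\\
&=g^{-2}(E_n:P_n)\,w_+-\zeta_nw-\tilde\zeta W+O\big((1+|P|)\rho^2\big).
\end{align*}
By \eqref{eq:strict}, the first two terms in the last line add up to at least $c|w|$. For the other terms, \eqref{eq:Sob}, \eqref{eq:crude}, \eqref{eq:W} and \eqref{eq:mult} give
\begin{align*}
\av\chi(1+|P|)\rho^2&\le Cr^{-3/2}K\ell^2a^2=C\ell^{0.5}a^2,\\
\Big|\av\chi\tilde\zeta\,(W-Mw)\Big|&\le Cb\,\ell^2a=C\ell^{0.49}a^2,\\
\Big|\av\chi\tilde\zeta\,Mw\Big|&\le\norm{M(\chi\tilde\zeta)}_{L^\infty}\norm w_1\le C\ell^{0.05}a^2 .
\end{align*}
Inserting this in \eqref{eq:id} proves the first estimate in \eqref{eq:energy}.

\textbf{Step 3.} We apply Lemma~\ref{le:H2} to $(v,\sigma,h)=(\tilde y,\tilde\tau,\tilde u)$, with a cutoff supported where the first estimate holds, and divide by $r^3$. Since $\norm{\tilde y}_{(2)}\le C\ell^2a$ and $\norm{\nabla\tilde\tau}_2\le Ca$, the right-hand side is at most $C(\ell^{0.005}+\ell/r)a^2$. By \eqref{eq:mono},
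\[
\int\chi\,\nabla\tilde\tau:\nabla\tilde E\ge\int\chi\,\tau:\Delta E_n+\int\partial_l\chi\,\tau:\partial_lE_n-\int\chi\,\nabla\tau_n:\nabla\tilde E .
\]
We estimate these three integrals after division by $r^3$. The first is $O(\ell^{0.01}a^2)$, by Step~2 and \eqref{eq:ap2}. The second is $O(\ell a^2/r)$, by \eqref{eq:W} and the identity $\tau:\partial_lE_n=\beta(\partial_lW+\tilde E:\partial_lE_n)$. The third is $O(Ka^3/\ell)=O(\ell^{0.2}a^2)$. Hence $\norm{\nabla\tilde E}_2\le C\ell^{0.0025}a$. Finally, with a further cutoff,
\[
\av\chi|\tilde E|^2=-\av\Div(\chi\tilde E)\cdot\tilde y\le C\big(\ell^{0.0025}a+\ell a/r\big)\ell^2a .
\]
These two bounds give the second estimate in \eqref{eq:energy}.
\end{proof}

\subsection{The limit of small scales}
We can now close the induction.

\begin{theorem}[Stability]\label{th:stability}
Let Assumption~\ref{as} hold, let $Q\subset\Omega_0$ be compact and let $L>0$. There are $c>0$ and $k_0$ such that, for all $k\ge k_0$,
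\[
|\eps y^k|=g,\qquad c\le\zeta^k\le g^{-2}\eps y^k:\eps u^k-c\qquad\text{a.e.\ in }Q\cap\{\mathcal M(|z^k|^2)\le L\}.
\]
\end{theorem}
\begin{proof}
Propositions~\ref{pr:mult} and~\ref{pr:energy} give every inequality of $(H_n)$ with an additional factor $C\ell_n^{0.001}$, where $C$ does not depend on $n_0$. Fix $n_0$ so large that these propositions apply and $C\ell_{n_0}^{0.001}\le1$. Then take $k_0$ from Lemma~\ref{le:base}. For $k\ge k_0$ and every $x_0$ satisfying \eqref{eq:good}, induction shows that $(H_n)$ and \eqref{eq:strict} hold for all $n>n_0$. Suppose in addition that $x_0$ is a Lebesgue point of $w$, $E$, $P$ and $\zeta$. Then $\norm w_1\le a_n^2\to0$ gives $w(x_0)=0$, and we may let $n\to\infty$ in \eqref{eq:strict} at $x_0$.
\end{proof}

\section{Nonsmoothness for an open set of desired states}\label{s:main}
It remains to apply the stability theorem to the minimizer of Section~\ref{s:example}.

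\begin{theorem}\label{th:main}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain and let $\mu,\nu,g>0$. Assume one of the following:
\begin{enumerate}[(a)]
\item $\alpha>0$ is arbitrary, and $Q$ is a sufficiently small closed ball around a given point of $\Omega$;
\item $Q\subset\Omega$ is any compact set of positive measure, and $0<\alpha<\alpha_0(Q,\Omega,\mu,g)$.
\end{enumerate}
Then there are $\bar z\in C_c^\infty(\Omega)^3$ and $\delta>0$ with the following property. For every $z_d\in U$ with $\norm{z_d-\bar z}<\delta$, there is a measurable set $Q'\subset Q$ with
\[
|Q\setminus Q'|\le27\norm{z_d-\bar z}^2<|Q|
\]
such that every global minimizer $(y,u)$ of \eqref{eq:P}, with adjoint state $p=-\alpha u$, satisfies
\begin{equation}\label{eq:concl}
|\eps y|=g\qquad\text{and}\qquad\eps y:\eps p<0\qquad\text{a.e.\ in }Q'.
\end{equation}
Neither $S$ nor $j$ is G\^ateaux differentiable at $u$. If in addition $|z_d-\bar z|\le1$ a.e., then one can take $Q'=Q$.
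\end{theorem}
\begin{proof}
Take $\bar y,\bar u,\bar\zeta,\bar z$ from Theorem~\ref{th:global}, and put $\Omega_0=\{\bar\zeta>0\}\supset Q$. On $\Omega_0$ the flow $\bar y$ is a rescaled Beltrami field and $0<\bar\zeta<\kappa=g^{-2}\bar E:\bar P$. Thus parts (2) and (3) of Assumption~\ref{as} hold. Define
\[
Q'=Q\cap\{\mathcal M(|z_d-\bar z|^2)\le1\}.
\]
The weak type inequality for $\mathcal M$ gives $|Q\setminus Q'|\le27\norm{z_d-\bar z}^2$, and $Q'=Q$ if $|z_d-\bar z|\le1$ a.e. On $Q'$ we have $\mathcal M(|z_d|^2)\le L:=2+2\norm{\bar z}_{L^\infty}^2$.

Suppose that \eqref{eq:concl} fails for desired states $z^k\to\bar z$ in $U$ and corresponding global minimizers $(y^k,u^k)$. The optimality of $u^k$ and \eqref{eq:growth} give
\[
c\norm{u^k-\bar u}^2\le(z^k-\bar z,y^k-\bar y)\le C\norm{z^k-\bar z}\norm{u^k-\bar u}.
\]
Hence $u^k\to\bar u$ in $U$, and so $E^k\to\bar E$ and $\beta^k\to0$ in $L^2$. By Proposition~\ref{pr:stat}(i), $u^k\rightharpoonup\bar u$ in $Y$, and there are multipliers $\zeta^k$ that are bounded in $L^2(\Omega)$. Passing to a subsequence, we may assume $\zeta^k\rightharpoonup\zeta_*$. The limit of \eqref{eq:adj} and the stationarity of $(\bar y,\bar u,\bar\zeta)$ give
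\[
\int_\Omega(\zeta_*-\bar\zeta)\,\bar E:\eps v=0\qquad\text{for all solenoidal }v\in C_c^\infty(\Omega_0)^3 .
\]
By Lemma~\ref{le:R} and rescaling, $\bar E:\eps v$ can be any function in $C_c^\infty(\Omega_0)$. Therefore $\zeta_*=\bar\zeta$ in $\Omega_0$, and part (1) of Assumption~\ref{as} holds as well. Theorem~\ref{th:stability} now yields \eqref{eq:concl} for large $k$, a contradiction.

So \eqref{eq:concl} holds if $\delta$ is small, and we may also require $27\delta^2<|Q|$. Then $|Q'|>0$, and nondifferentiability follows from Propositions~\ref{pr:generic} and~\ref{pr:stat}(ii).
\end{proof}

By Proposition~\ref{pr:generic}, the controls at which $S$ is not differentiable form a meager set. Theorem~\ref{th:main} shows that an entire ball of desired states has all its optimal controls in that set. For these data the inequality on the active set in the strong stationarity system of \cite{DQ} is not vacuous, and no small perturbation of $z_d$ makes it so.

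\begin{remark}
The problem in \cite{DQ} is also posed in two dimensions. There $\LL_A$ is a scalar wave operator, which satisfies no local estimate like Proposition~\ref{pr:sub}(i). Our proof does not apply in that case, and we do not know whether Theorem~\ref{th:main} remains true.
\end{remark}

\end{document}
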